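# A Short Proof of the Descent Inequality for Randomized Stochastic Gradient Descent Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Stochastic Gradient Descent Ascent (RSGDA) solves nonconvex, strongly concave min-max problems by letting a coin decide which variable to update. Its convergence rates, due to Sebbouh, Cuturi and Peyré, all follow from a one-step descent inequality. We give a short, self-contained proof of that inequality, with the same Lyapunov function and the same constants. The proof evaluates the definition of strong concavity at two points, one for each side of the coin. It needs neither Danskin's theorem nor a preliminary smoothness lemma for the max function. We also make explicit two conditions that the original proof uses without stating them, and show that the inequality can fail without either one. Since the coin enters only in the last step, the argument also gives almost sure rates for the method with a fixed inner loop size.

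## 1 Introduction

**Stochastic min-max problems.** We study

$$
\min_{\theta\in\mathbb R^d}\phi(\theta),\qquad \phi(\theta)=\max_{v\in\mathcal V}F(\theta,v),\qquad F(\theta,v)=\mathbb E_z[f(\theta,v;z)],\tag{1}
$$

where $\mathcal V\subseteq\mathbb R^n$ and $F$ is strongly concave in $v$ but possibly nonconvex in $\theta$. Distributionally robust learning and learning with an entropic transport loss both lead to such problems.

**Randomized descent ascent.** Epoch SGDA (ESGDA) takes $m$ stochastic ascent steps in $v$ before each descent step in $\theta$. Sebbouh, Cuturi and Peyré (2021), cited below as [SCP], replaced the inner loop with a coin toss. Their main result, Proposition 3.1, says that a Lyapunov function decreases in expectation at every iteration, up to noise terms. They deduce from it rates that hold almost surely and in expectation.

**Our Contributions.** We keep their Lyapunov function and simplify the proof in three ways.

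1. *One inequality replaces the imported lemmas.* Strong concavity bounds the gap $\phi-F$ from both sides. At the new $\theta$ and the old maximizer, these bounds give, in one line, all the regularity a descent step needs. At the current iterate, they give the progress of an ascent step.
2. *No coupled recursion is solved.* We estimate the two possible moves separately, with no reference to the coin. The tracking errors cancel exactly when the estimates are averaged. As a result, the same estimates give almost sure rates for ESGDA, which [SCP] leave open.
3. *No martingale theorem is used.* The almost sure rate follows from telescoping and dominated convergence.

The whole proof of the main result is Appendix B.1.

## 2 Background

This section fixes the hypotheses and describes the existing proofs.

### 2.1 Assumptions

**Smoothness and strong concavity.**

**Assumption 2.1.** The set $\mathcal V$ is nonempty, closed and convex. The gradient of $F$ is $L$-Lipschitz on $\mathbb R^d\times\mathcal V$, each $F(\theta,\cdot)$ is $\mu$-strongly concave on $\mathcal V$, and $\phi_*=\inf\phi>-\infty$.

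Write $\kappa=L/\mu\ge1$, and let $v^*(\theta)$ be the maximizer of $F(\theta,\cdot)$ on $\mathcal V$. It satisfies

$$
\langle\nabla_vF(\theta,v^*(\theta)),\,w-v^*(\theta)\rangle\le0\qquad\text{for all }w\in\mathcal V.\tag{2}
$$

Strong concavity means that $F(\theta,y)\le F(\theta,x)+\langle\nabla_vF(\theta,x),y-x\rangle-\frac\mu2\|y-x\|^2$ for $x,y\in\mathcal V$. Take $(x,y)=(v^*(\theta),w)$ and use (2), then take $(x,y)=(w,v^*(\theta))$. This gives the *gap inequality*

$$
\frac\mu2\|v^*(\theta)-w\|^2\;\le\;\phi(\theta)-F(\theta,w)\;\le\;\langle\nabla_vF(\theta,w),v^*(\theta)-w\rangle-\frac\mu2\|v^*(\theta)-w\|^2.\tag{3}
$$

**Assumptions on noise.**

**Assumption 2.2.** The stochastic gradients are unbiased, and for all $(\theta,v)\in\mathbb R^d\times\mathcal V$:

- (a) $\mathbb E_z\|\nabla_\theta f(\theta,v;z)-\nabla_\theta F(\theta,v)\|^2\le\sigma^2$;
- (b) $\mathbb E_z\|\nabla_vf(\theta,v^*(\theta);z)\|^2\le\tilde\sigma^2$;
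- (c) $\mathbb E_z\|\nabla_vf(\theta,v;z)-\nabla_vf(\theta,v^*(\theta);z)\|^2\le2L\,(\phi(\theta)-F(\theta,v))$.

Parts (a) and (b) are the noise assumptions of [SCP]. Part (c) is the *expected smoothness* hypothesis of Gower et al. (2019), whose SGD estimate is invoked in the proof of [SCP]. It holds if every $f(\theta,\cdot\,;z)$ is concave and $L$-smooth on $\mathbb R^n$. It cannot simply be omitted (Appendix A.2).

### 2.2 Review of existing analyses

**Tracking the maximizer.** The closest proof is that of [SCP], which follows the approach of Lin et al. (2020). It starts from Lemma 4.3 of the latter paper: $v^*$ is $\kappa$-Lipschitz and $\phi$ is $2\kappa L$-smooth. That lemma is proved by comparing variational inequalities, applying Danskin's theorem, and then bounding differences of gradients. Next, [SCP] import an SGD estimate and derive coin-averaged recursions for $\phi(\theta_k)$ and for the tracking error. They tune a Young parameter to the coin's bias and the ascent step size, solve the second recursion for the tracking error, and substitute it into the first.

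**Tracking the gap.** Building on Yang et al. (2022), Liu et al. (2023) analyze RSGDA with the potential $\phi+C(\phi-F)$. They obtain the faster almost sure rate $o(k^{-1/2+\zeta})$ under a Polyak–Łojasiewicz condition. Their theorem requires $\mathcal V=\mathbb R^n$ and uniformly bounded variance in $v$, so it does not contain the result of [SCP]. Its proof imports the smoothness of $\phi$ from Nouiehed et al. (2019).

**Almost sure rates.** Both analyses use the theorem of Robbins and Siegmund (1971). Following Sebbouh, Gower and Defazio (2021), [SCP] apply it twice, the second time with an auxiliary weighted average. The passage from summability to a small-$o$ rate is known to be deterministic (Liu and Yuan, 2022; Weissmann, 2026, Lemma 4.4.2).

**What we borrow.** Our ascent estimate is the standard SGD computation, as in Gower et al. (2019), and we write it out. Playing quadratic growth against a Lipschitz perturbation is classical in sensitivity analysis (Bonnans and Shapiro, 2000, Proposition 4.32). Completing the square in the descent step is also done in [SCP]. Our summability step is a weighted form of the classical fact that a decreasing summable sequence is $o(1/k)$. The contribution is the reduction of the whole analysis to two uses of (3).

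## 3 Randomized Stochastic Gradient Descent Ascent

> **Algorithm 1 (RSGDA, [SCP]).** Fix $p\in(0,1)$, deterministic step sizes $\alpha_k,\eta_k>0$, and $(\theta_0,v_0)\in\mathbb R^d\times\mathcal V$. At iteration $k$, draw a fresh sample $z_k$ and put
> $$\theta_k^+=\theta_k-\alpha_k\nabla_\theta f(\theta_k,v_k;z_k),\qquad v_k^+=\Pi_{\mathcal V}\big(v_k+\eta_k\nabla_vf(\theta_k,v_k;z_k)\big).$$
> Using an independent coin, let $(\theta_{k+1},v_{k+1})$ be $(\theta_k^+,v_k)$ with probability $p$, and $(\theta_k,v_k^+)$ otherwise.

Let $\mathbb E_k$ denote expectation given the history up to $(\theta_k,v_k)$. Introduce the dimensionless numbers

$$
c_k=\frac{p\,\kappa^2\alpha_k}{(1-p)\eta_k},\qquad b_k=(1+c_k)\kappa L\alpha_k+2c_k^2 .
$$

In this notation, the Lyapunov function of [SCP] is

$$
\mathcal E_k=\mathcal D_k+c_k\mu\,r_k,\qquad \mathcal D_k=\phi(\theta_k)-\phi_*,\qquad r_k=\|v_k-v^*(\theta_k)\|^2 .
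$$

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, $\phi$ is differentiable. If*

$$
\eta_k\le\frac1{2L},\qquad b_k\le\frac12,\qquad \frac{\alpha_{k+1}}{\eta_{k+1}}\le\frac{\alpha_k}{\eta_k},\tag{4}
$$

*then the iterates of Algorithm 1 satisfy*

$$
p\alpha_k\|\nabla\phi(\theta_k)\|^2+2\,\mathbb E_k[\mathcal E_{k+1}]\le2\mathcal E_k+4p\alpha_k\eta_k\kappa L\tilde\sigma^2+2p\alpha_kb_k\sigma^2.\tag{5}
$$

**Relation to the original statement.** Expanding the definitions gives

$$
c_k\mu=\kappa L\frac{p\alpha_k}{(1-p)\eta_k},\qquad b_k=\kappa L\alpha_k+\frac{p\,(2p+(1-p)\eta_k\mu)\,\alpha_k^2\kappa^4}{(1-p)^2\eta_k^2}.
$$

Thus (5) is, term for term, the inequality of [SCP]. Their step size condition

$$
\alpha_k\le\frac{(1-p)\eta_k}{4\kappa^2\sqrt{p\,(2p+(1-p)\eta_k\mu)}}\tag{6}
$$

says exactly that $b_k\le\kappa L\alpha_k+\frac1{16}$. Their proof also uses $\kappa L\alpha_k\le\frac14$. Together these give $b_k\le\frac5{16}$, so (4) allows a strictly larger range of step sizes.

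For $p\ge1/(8\kappa)$ the extra bound on $\alpha_k$ can be dropped (Appendix A.1). For very small $p$, the inequality is false without such a bound (Appendix A.2).

**Almost sure convergence rates.**

**Corollary 3.2.** *Under Assumptions 2.1 and 2.2, suppose that (4) holds for all large $k$, and that*

$$
\sum_k\alpha_k=\infty,\qquad \sum_k\Big(\alpha_k^2\sigma^2+\alpha_k\eta_k\tilde\sigma^2+\frac{\alpha_k^3}{\eta_k^2}\sigma^2\Big)<\infty .\tag{7}
$$

*Then, almost surely,*

$$
\min_{t<k}\|\nabla\phi(\theta_t)\|^2=o\Big(1\Big/\sum_{t<k}\alpha_t\Big).
$$

*In particular, the rate is $o(k^{-2/5+\zeta})$ if $0<\zeta<2/5$, $\eta_k=\Theta(k^{-2/5-\zeta})$, $\alpha_k=\Theta(k^{-3/5-\zeta})$, and $\alpha_k/\eta_k$ is eventually nonincreasing.*

**Remark 3.3.** All results of this section remain true if Assumption 2.2(b) and (c) are replaced by $\mathbb E_z\|\nabla_vf-\nabla_vF\|^2\le\tilde\sigma^2$ on $\mathbb R^d\times\mathcal V$. This version suits exact or minibatch gradients, since $\nabla_vF(\theta,v^*(\theta))$ need not vanish when the constraint is active.

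### 3.1 Convergence rates in expectation

**Corollary 3.4.** *Under Assumptions 2.1 and 2.2, if (4) holds for all $k$, then*

$$
\min_{t<k}\mathbb E\|\nabla\phi(\theta_t)\|^2\le\frac{2\mathcal E_0/p+\sum_{t<k}\alpha_t\,(4\eta_t\kappa L\tilde\sigma^2+2b_t\sigma^2)}{\sum_{t<k}\alpha_t}.\tag{8}
$$

*For $\eta_k=\Theta(k^{-2/5})$ and $\alpha_k=\Theta(k^{-3/5})$, this is $O(k^{-2/5}\log k)$. For $\tilde\sigma=0$, constant $\eta_k$ and $\alpha_k=\Theta(k^{-1/2})$, it is $O(k^{-1/2}\log k)$.*

*Given $\epsilon\in(0,1]$, take constant step sizes $\eta$ and $\alpha=c(1-p)\eta/(p\kappa^2)$ as in the table. Then (8) is $O(\epsilon^2)$ after the stated number of gradient evaluations. The implied constants depend only on $L$, $\mathcal D_0$, $r_0$ and the noise levels.*

| Setting | $p$ | $\eta$ | $c$ | Evaluations |
|---|---|---|---|---|
| Exact gradients | $[1/\kappa,1/2]$ | $1/(2L)$ | $1/4$ | $O(\kappa^2\epsilon^{-2})$ |
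| Bounded variances, batch size $\lceil\kappa\epsilon^{-2}\rceil$ | $[1/\kappa,1/2]$ | $1/(2L)$ | $1/4$ | $O(\kappa^3\epsilon^{-4})$ |
| Single samples | $[\epsilon/\kappa^2,1/2]$ | $\epsilon^2/(2\kappa L)$ | $\epsilon/4$ | $O(\kappa^3\epsilon^{-5})$ |
| Interpolation ($\tilde\sigma=0$) | $[1/\kappa,1/2]$ | $1/(2L)$ | $\epsilon^2/4$ | $O(\kappa^2\epsilon^{-4})$ |

These are the complexities and ranges of $p$ found in [SCP].

### 3.2 Epoch SGDA (ESGDA)

In epoch $k$, ESGDA holds $\theta_k$ fixed and takes $m\ge1$ projected stochastic ascent steps of size $\eta_k$, leading from $v_k$ to $v_{k+1}$. It then sets $\theta_{k+1}=\theta_k-\alpha_k\nabla_\theta f(\theta_k,v_{k+1};z_k)$. Every step uses a fresh sample.

**Corollary 3.5.** *Define $c_k$, $b_k$ and $\mathcal E_k$ with $p=1/(m+1)$. Under Assumptions 2.1 and 2.2 and condition (4), the iterates of ESGDA satisfy*

$$
\alpha_k\|\nabla\phi(\theta_k)\|^2+2\,\mathbb E_k[\mathcal E_{k+1}]\le2\mathcal E_k+8\alpha_k\eta_k\kappa L\tilde\sigma^2+2\alpha_kb_k\sigma^2.\tag{9}
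$$

*Consequently, Corollary 3.2 also holds for ESGDA.*

**Conclusion.** The descent inequality for RSGDA is the average of two one-step estimates, both of which come from the gap inequality (3). The coin only supplies the weights, and a fixed inner loop can supply them too.

## References

Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.

Gower, R. M., Loizou, N., Qian, X., Sailanbayev, A., Shulgin, E., and Richtárik, P. (2019). SGD: General analysis and improved rates. *ICML*.

Lan, G. (2012). An optimal method for stochastic composite optimization. *Mathematical Programming*, 133:365–397.

Lin, T., Jin, C., and Jordan, M. I. (2020). On gradient descent ascent for nonconvex-concave minimax problems. *ICML*. arXiv:1906.00331.

Liu, J. and Yuan, Y. (2022). On almost sure convergence rates of stochastic gradient methods. *COLT*. arXiv:2202.04295.

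Liu, Z., Li, Z., Yuan, X., and Yao, Y. (2023). Convergence analysis of randomized SGDA under NC-PŁ condition for stochastic minimax optimization problems. arXiv:2307.13880.

Nouiehed, M., Sanjabi, M., Huang, T., Lee, J. D., and Razaviyayn, M. (2019). Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*. arXiv:1902.08297.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257.

[SCP] Sebbouh, O., Cuturi, M., and Peyré, G. (2021). Randomized stochastic gradient descent ascent. arXiv:2111.13162.

Sebbouh, O., Gower, R. M., and Defazio, A. (2021). Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*.

Weissmann, S. (2026). Introduction to stochastic gradient methods. arXiv:2606.03953.

Yang, J., Orvieto, A., Lucchi, A., and He, N. (2022). Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*. arXiv:2112.05604.

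---

# APPENDIX

Appendix A completes the comparison with the hypotheses of [SCP]. Appendix B proves the results of §3 and does not depend on Appendix A.

## A Details on the hypotheses

### A.1 When the original step size condition suffices

Suppose that (6) holds, $\eta_k\le1/(2L)$ and $p\kappa\ge1/8$. The right side of (6) is increasing in the quantity $(1-p)\eta_k$, which is at most $1/(2L)$. Therefore

$$
\kappa L\alpha_k\le\frac1{8\sqrt{2p^2\kappa^2+p\kappa/2}}\le\frac1{\sqrt6}<\frac7{16},
$$

and $b_k\le1/2$.

If $\sigma>0$, then (7) forces $\alpha_k\to0$. In that case (6) gives $b_k\le1/2$ for large $k$, whatever the value of $p$, which is all that Corollary 3.2 requires of $b_k$.

### A.2 Why the two implicit conditions are needed

Let $\mathcal V=\mathbb R$ and $F(\theta,v)=(\theta^2-v^2)/2$, so that $L=\mu=1$, $v^*\equiv0$ and $\phi(\theta)=\theta^2/2$. Use constant step sizes with $\eta=1/2$. In both examples below, Assumption 2.2(a) and (b) hold with $\sigma=\tilde\sigma=0$.

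*Condition (6) alone is not enough.* Take $f=F$, $p=10^{-3}$, $\alpha=3$ and $(\theta_0,v_0)=(1,0)$. The right side of (6) exceeds $5$, so (6) holds. A descent step moves $\theta$ to $-2$, and (5) would read $1+6p\le1$.

*Bounded noise at the maximizer is not enough.* Take $f=F+zv^2$ with $z$ uniform on $\{-1,1\}$, and $(\theta_0,v_0)=(0,1)$. Then $v_0^+=\frac12+z$. For every $p$ and $\alpha$ we get $\mathbb E[\mathcal E_1]=\big(p+\frac54(1-p)\big)\mathcal E_0>\mathcal E_0$, contrary to (5).

## B Proofs

### B.1 Proof of Proposition 3.1

*Proof.* Fix $k$ and drop it from the notation. Put $u=v^*(\theta)$, so that $r=\|v-u\|^2$, and let

$$
W(\theta',v')=\phi(\theta')-\phi_*+c\mu\|v'-v^*(\theta')\|^2 .
$$

**Descent step.** Let $h\in\mathbb R^d$, $u'=v^*(\theta+h)$ and $s=\|u'-u\|$. By (2) and the smoothness of $F$,

$$
\langle\nabla_vF(\theta+h,u),u'-u\rangle\le\langle\nabla_vF(\theta+h,u)-\nabla_vF(\theta,u),u'-u\rangle\le L\|h\|s .
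$$

The gap inequality (3) at $(\theta+h,u)$ therefore gives

$$
\frac\mu2s^2\;\le\;\phi(\theta+h)-F(\theta+h,u)\;\le\;L\|h\|s-\frac\mu2s^2\;\le\;\frac{\kappa L}2\|h\|^2.\tag{10}
$$

The outer terms show that $s\le\kappa\|h\|$. The second term shows that $\phi$ and $F(\cdot,u)$ differ by $O(\|h\|^2)$ at $\theta+h$. Hence $\phi$ is differentiable at $\theta$, with gradient $a=\nabla_\theta F(\theta,u)$.

Since $F(\theta+h,u)\le\phi(\theta)+\langle a,h\rangle+\frac L2\|h\|^2$ and $\|v-u'\|\le\sqrt r+\kappa\|h\|$, we obtain from (10)

$$
\begin{aligned}
W(\theta+h,v)-W(\theta,v)&\le\langle a,h\rangle+(1+c)\kappa L\|h\|^2+2cL\sqrt r\,\|h\|\\
&\le\langle a,h\rangle+\frac b\alpha\|h\|^2+\frac\alpha2L^2r,
\end{aligned}
$$

where the last line uses $2cL\sqrt r\|h\|\le\frac{2c^2}\alpha\|h\|^2+\frac\alpha2L^2r$.

Now take $h=\theta^+-\theta$ and put $g=\nabla_\theta F(\theta,v)$. Then $\mathbb E_zh=-\alpha g$ and $\mathbb E_z\|h\|^2\le\alpha^2(\|g\|^2+\sigma^2)$. Because $b\le\frac12$ and $\|g-a\|^2\le L^2r$,

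$$
-\langle a,g\rangle+b\|g\|^2\le\tfrac12\|g-a\|^2-\tfrac12\|a\|^2\le\tfrac12L^2r-\tfrac12\|a\|^2 .
$$

It follows that

$$
\mathbb E_zW(\theta^+,v)-W(\theta,v)\le-\frac\alpha2\|\nabla\phi(\theta)\|^2+\alpha L^2r+\alpha b\sigma^2.\tag{11}
$$

**Ascent step.** Put $\Delta=\phi(\theta)-F(\theta,v)\ge0$. Assumption 2.2(b) and (c) give $\mathbb E_z\|\nabla_vf(\theta,v;z)\|^2\le4L\Delta+2\tilde\sigma^2$. Projecting onto $\mathcal V$ does not increase the distance to $u$. Expanding the square, then using (3) at $(\theta,v)$ and $2\eta L\le1$, we get

$$
\mathbb E_z\|v^+-u\|^2-r\;\le\;-2\eta\Big(\Delta+\frac\mu2r\Big)+\eta^2(4L\Delta+2\tilde\sigma^2)\;\le\;-\eta\mu r+2\eta^2\tilde\sigma^2.\tag{12}
$$

**The coin.** Add $p$ times (11) to $(1-p)c\mu=p\alpha L^2/(\eta\mu)$ times (12). On the right, the terms in $r$ cancel:

$$
\mathbb E_kW(\theta_{k+1},v_{k+1})-\mathcal E_k\le-\frac{p\alpha}2\|\nabla\phi(\theta)\|^2+2p\alpha\eta\kappa L\tilde\sigma^2+p\alpha b\sigma^2 .
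$$

Since $c_{k+1}\le c_k$, we have $\mathcal E_{k+1}\le W(\theta_{k+1},v_{k+1})$, and (5) follows. ∎

### B.2 Proof of Corollary 3.2

*Proof.* Suppose (4) holds for $k\ge k_0$, and write $x_t=\|\nabla\phi(\theta_t)\|^2$. For these $k$ we have $c_k\le\frac12$, so $\alpha_kb_k=O(\alpha_k^2+\alpha_k^3/\eta_k^2)$. By (7), the noise terms in (5) are summable. Telescoping, with $\mathcal E_k\ge0$, gives $\mathbb E_{k_0}\sum_{t\ge k_0}\alpha_tx_t<\infty$. Thus $\sum_t\alpha_tx_t<\infty$ almost surely.

On this event $y_k=\min_{t<k}x_t$ tends to $0$, because $\sum_t\alpha_t=\infty$. In the series

$$
y_k\sum_{t<k}\alpha_t=\sum_{t\ge0}\alpha_t\,y_k\mathbf 1_{\{t<k\}},
$$

the term of index $t$ is at most $\alpha_tx_t$ and tends to $0$ as $k\to\infty$. The sum tends to $0$ by dominated convergence.

For the stated schedules, $\eta_k$ and $b_k$ tend to $0$, so (4) eventually holds. The summand in the second series of (7) is $O(k^{-1-\zeta})$, and $\sum_{t<k}\alpha_t=\Theta(k^{2/5-\zeta})$. ∎

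### B.3 Proof of Remark 3.3

*Proof.* Assumption 2.2(b) and (c) serve only to obtain the final bound in (12). We recover that bound by the usual argument for a projected stochastic step (cf. Lan, 2012).

Keep the notation of B.1, and put $e=v^+-v$ and $\xi=\nabla_vf(\theta,v;z)-\nabla_vF(\theta,v)$. The optimality condition of the projection gives

$$
\|v^+-u\|^2\le r-\|e\|^2+2\eta\langle\nabla_vF(\theta,v)+\xi,\;e+v-u\rangle .
$$

Smoothness and $F(\theta,v^+)\le\phi(\theta)$ give $\langle\nabla_vF(\theta,v),e\rangle\le\Delta+\frac L2\|e\|^2$. By (3), $\langle\nabla_vF(\theta,v),v-u\rangle\le-\Delta-\frac\mu2r$. Finally, $2\eta\langle\xi,e\rangle\le2\eta^2\|\xi\|^2+\frac12\|e\|^2$. As $\eta L\le\frac12$, these bounds yield

$$
\|v^+-u\|^2-r\le-\eta\mu r+2\eta^2\|\xi\|^2+2\eta\langle\xi,v-u\rangle .
$$

The last term has mean zero, and $\mathbb E_z\|\xi\|^2\le\tilde\sigma^2$. ∎

### B.4 Proof of Corollary 3.4

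*Proof.* Taking expectations in (5) and summing gives (8). For both decreasing schedules, the summand in the numerator is $O(1/(t+1))$. The denominators are $\Theta(k^{2/5})$ and $\Theta(k^{1/2})$ respectively.

With constant step sizes, the right side of (8) equals

$$
\frac{2\kappa^2(\mathcal D_0/c+\mu r_0)}{(1-p)\eta k}+4\eta\kappa L\tilde\sigma^2+2b\sigma^2.\tag{13}
$$

We have $\kappa L\alpha\le c\eta L/(p\kappa)$. This is at most $1/8$ in the first two rows of the table and at most $\epsilon^2/8$ in the last two. Hence $b\le9/32$ and $b\le9\epsilon^2/32$ respectively, and (4) holds.

The first two rows use Remark 3.3, with variances $0$ and $O(\epsilon^2/\kappa)$. In all four rows, the last two terms of (13) are then $O(\epsilon^2)$. The first term is $O(\epsilon^2)$ for $k=\lceil\kappa^2/(c\eta L\epsilon^2)\rceil$. Multiplying $k$ by the batch size gives the last column. ∎

### B.5 Proof of Corollary 3.5

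*Proof.* Fix an epoch and drop its index from the parameters. Let $R_j$ be the $\mathbb E_k$-expectation of the squared distance to $v^*(\theta_k)$ after $j$ ascent steps. By (12),

$$
R_{j+1}\le(1-\eta\mu)R_j+2\eta^2\tilde\sigma^2 .
$$

Iterating gives $R_m\le R_j+2\eta\tilde\sigma^2/\mu$ for $j<m$. Consequently $R_{j+1}-R_j\le-\eta\mu R_m+4\eta^2\tilde\sigma^2$. Sum over $j<m$ and multiply by $c\mu=\alpha L^2/(m\eta\mu)$:

$$
c\mu(R_m-R_0)\le-\alpha L^2R_m+4\alpha\eta\kappa L\tilde\sigma^2 .
$$

Add the $\mathbb E_k$-expectation of (11) at the point $(\theta_k,v_{k+1})$. The terms $\pm\alpha L^2R_m$ cancel, and $c_{k+1}\le c_k$ gives (9). The argument of B.2 then applies with (9) in place of (5). ∎
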